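\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Regions of Attraction in a Bistable Seizure Model\\
from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The onset of an epileptic seizure is often modeled as a switch from a stable
equilibrium to a coexisting stable limit cycle. For a planar oscillator of
this kind, Qin, El-Gazzar, Bassett, Pasqualetti, and van Gerven determined
both regions of attraction throughout the bistable parameter regime. We prove
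their theorem from a single identity. Off the separatrix, the squared
amplitude, measured from its value on the separatrix, is a weighted harmonic
mean of its initial value and its value on the attractor. The weight of the
initial value decays exponentially. The proof treats both attractors at once,
needs neither an invariance principle nor a monotone convergence argument, and
gives an explicit rate. We also prove their input-to-state estimate directly,
for the same initial states and a slightly larger class of small inputs.
Finally, for identical bistable oscillators coupled additively on a complete
graph, we determine exactly when the equilibrium is stable, which corrects
their network theorem.
\end{abstract}

\section{INTRODUCTION}

In epilepsy, the same neural tissue supports both ordinary background activity
and large rhythmic discharges. A bistable system represents the first by an
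equilibrium and the second by a limit cycle. The region of attraction of the
equilibrium then measures how large a disturbance can be absorbed without a
seizure. Since this region is now used as an objective in control design
\cite{ZQ}, it is useful to derive it as directly as possible.

\textbf{Related work.}
The oscillator studied here was proposed as a seizure model in \cite{Kal}, and
its noise-driven transitions were analyzed in \cite{Ben,Cre}. Qin \emph{et
al.} \cite[Theorem~1]{Qin} identified its two regions of attraction by
applying LaSalle's principle to three Lyapunov functions on three invariant
sets. The simplest earlier proof that we know is the textbook phase-line
argument \cite{Str}, which Zhao and Qin apply to the radial equation of this
model in \cite[Lemma~1]{ZQ}. It finds the sign of the radial field on three
intervals and then appeals to the limiting behavior of monotone solutions. One
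can also separate variables, which yields an implicit relation among powers of
three linear factors \cite{MR,MK}.

Our proof borrows a classical device. Taking the reciprocal of the difference
from a known solution is Euler's substitution for the Riccati equation.
Related comparisons among three solutions are used to count periodic solutions
of cubic (Abel) equations \cite{Pli,LN} and to study equations with a concave
derivative \cite{DNO}; see \cite{Gas} for a survey of Riccati and Abel
equations. Morrison and Kutz \cite[Sec.~4.2]{MK} cover two basins with one
coordinate by sending the unstable point to infinity, and proving convergence
by contraction in a suitable coordinate is the viewpoint of \cite{LS}. We
claim no novelty for these ideas, only for their use in the proof below.

\textbf{Contribution.}
Our main contribution is a proof of \cite[Theorem~1]{Qin}, for all bistable
parameters and all initial states, that reduces to one subtraction. The
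resulting formula gives forward completeness, stability, both regions of
attraction, and a convergence rate together. We then revisit the other two
theorems of \cite{Qin}. The local input-to-state estimate follows from
variation of constants, without the ultimate-boundedness theorem invoked
there. The theorem on complete networks is not valid as stated in the arXiv
version, so we give counterexamples and prove a corrected statement. Apart
from elementary calculus and linear algebra, we use only local existence,
uniqueness, and continuation of bounded solutions of differential equations.

\textbf{Notation:}
We identify $(x,y)\in\R^2$ with $z=x+iy$. For a complex vector $z$, we write
$z^*$ for its conjugate transpose and $\|z\|$ for its Euclidean norm. The
all-ones vector is $\one$, and $\dist(z,S)$ is the distance from $z$ to a
set $S$.

\section{Problem Formulation}

In complex form, the model of \cite{Qin} is
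\begin{equation}\label{model}
  \dot z=\big(i\omega+f(|z|^2)\big)z,\qquad
  f(\eta):=\sigma+2ab\eta-b\eta^2 .
\end{equation}
Throughout the paper, the parameters lie in the bistable regime
\begin{equation}\label{regime}
  \omega,a,b>0,\qquad -a^2b<\sigma<0 .
\end{equation}
For $\mu\in[0,1)$, put $\gamma_\mu:=\sqrt{a^2+(1-\mu)\sigma/b}$, so that
$0<\gamma_\mu<a$. Completing the square gives
\begin{equation}\label{square}
  f(\eta)=b\big(\gamma_0^2-(\eta-a)^2\big).
\end{equation}
Hence the circles
\[
  \CC_1:=\{|z|^2=a+\gamma_0\},\qquad \CC_2:=\{|z|^2=a-\gamma_0\}
\]
are periodic orbits, on which $\dot z=i\omega z$.

We measure the squared amplitude from the inner circle:
\[
  s:=|z|^2-(a-\gamma_0).
\]
Since $\dot s=2|z|^2f(|z|^2)$, equation \eqref{square} yields
\begin{align}
  \dot s&=2b\,s\,(s+a-\gamma_0)(2\gamma_0-s)\nonumber\\
        &=\lambda s+ms^2-2bs^3,\label{cubic}
\end{align}
where $\lambda:=4b\gamma_0(a-\gamma_0)>0$ and $m:=2b(3\gamma_0-a)$. This cubic
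has one root of each sign. The negative root $\gamma_0-a$ represents the
origin, and the positive root $2\gamma_0$ represents $\CC_1$. Our task is to
show that a nonzero $s$ tends to the root of its own sign.

\section{Individual Bistable Oscillators}

\subsection{Regions of Attraction}

\begin{definition}
The region of attraction of a compact invariant set $S$ consists of the
initial states whose solutions exist for all $t\ge0$ and satisfy
$\dist(z(t),S)\to0$ as $t\to\infty$.
\end{definition}

Statements (i) and (ii) below are \cite[Theorem~1]{Qin}. Statement (iii) is
the identity from which we obtain them.

\begin{theorem}[Regions of Attraction]\label{thm:main}
For the system \eqref{model} under \eqref{regime}:
\begin{enumerate}
\item[(i)] The origin has region of attraction
$\CA_e=\{|z|^2<a-\gamma_0\}$.
\item[(ii)] The cycle $\CC_1$ has region of attraction
$\CA_\ell=\{|z|^2>a-\gamma_0\}$.
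\item[(iii)] Suppose that $s(0)\ne0$, and let
$c\in\{\gamma_0-a,\,2\gamma_0\}$ have the sign of $s(0)$. For every $t\ge0$
there is a weight $\theta(t)\in(0,e^{-\lambda t}]$ such that
\begin{equation}\label{mean}
  \frac1{s(t)}=\frac{\theta(t)}{s(0)}+\frac{1-\theta(t)}{c}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
A solution on the periodic orbit $\CC_2$ approaches neither the origin nor
$\CC_1$. By uniqueness, any other solution avoids $\CC_2$, so $cs>0$ as long
as it exists. By \eqref{cubic}, and because $c$ is a nonzero root of the
cubic,
\[
  \frac{d}{dt}\frac1s=-\frac\lambda s-m+2bs,\qquad
  0=-\frac\lambda c-m+2bc .
\]
Subtracting gives
\begin{equation}\label{key}
  \frac{d}{dt}\Big(\frac1s-\frac1c\Big)
  =-(\lambda+2bcs)\Big(\frac1s-\frac1c\Big).
\end{equation}
This integrates to \eqref{mean}, with
\[
  \theta(t)=\exp\Big(-\int_0^t\big(\lambda+2bcs(\tau)\big)\,d\tau\Big)
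  \le e^{-\lambda t}.
\]
By \eqref{mean}, $s(t)$ stays between $s(0)$ and $c$, so the solution exists
for all $t\ge0$, and $s(t)\to c$. Thus $|z(t)|\to0$ if $s(0)<0$, and
$|z(t)|\to\sqrt{a+\gamma_0}$ if $s(0)>0$. Every initial state is now accounted
for, which proves (i) and (ii).
\end{proof}

The proof does not assume that the two attractors are stable. Their stability
is part of \eqref{mean}: since $|z(t)|$ stays between $|z(0)|$ and its limit,
the distance to the attractor never exceeds its initial value. Geometrically,
the coordinate $1/s$ moves the separatrix $\CC_2$ to infinity. A slow
departure from $\CC_2$ and the final approach to an attractor then become
parts of the same exponential decay.

It is instructive to compare this with the phase-line proof, which starts from
the same radial equation. Written in full, that proof confines a solution to
one of three intervals and determines the sign of the field on each. It then
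deduces that the solution is monotone and bounded, obtains a limit, shows that
the limit must be an equilibrium, and selects that equilibrium interval by
interval. The proof in \cite{Qin} makes the same division and uses LaSalle's
principle for the limiting steps. Here, the only barrier needed is $\CC_2$,
and all the other steps are replaced by \eqref{key}. In particular, we never
ask in which direction a solution moves or on which side of $\CC_1$ it starts.

This is the sense in which the proof is simpler. The phase-line argument can
be stated just as briefly if its limiting steps are taken as known, and it
applies to general scalar equations. Ours uses the cubic form of
\eqref{cubic} to dispense with those steps, and it provides a rate, which
neither of those two arguments does.

\subsection{Forced Bistable Oscillators}

To account for persistent disturbances, consider
\begin{equation}\label{forced}
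  \dot z=\big(i\omega+f(|z|^2)\big)z+u(t),
\end{equation}
where $u=u_1+iu_2$ is measurable and $\bar u:=\sup_{t\ge0}|u(t)|$ is finite.
Here too, a weighted mean gives invariance and the desired estimate together.

\begin{theorem}[Input-to-State Stability]\label{thm:iss}
Assume \eqref{regime}, fix $\mu\in(0,1)$, and put $\kappa:=\mu|\sigma|$ and
$R:=\sqrt{a-\gamma_\mu}$. If $|z(0)|<R$ and $\bar u<\kappa R$, then the
solution of \eqref{forced} exists for all $t\ge0$ and satisfies
\begin{equation}\label{iss}
  |z(t)|\le e^{-\kappa t}|z(0)|
  +\big(1-e^{-\kappa t}\big)\frac{\bar u}{\kappa}<R .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{square}, $f$ increases on $[0,a]$ and $f(R^2)=-\kappa$. Suppose that
$|z|\le R$ on $[0,t]$. For $0\le\tau\le t$, the factor
\[
  \Phi(t,\tau):=\exp\int_\tau^t\big(i\omega+f(|z(v)|^2)\big)\,dv
\]
then has modulus at most $e^{-\kappa(t-\tau)}$. Variation of constants gives
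\[
  z(t)=\Phi(t,0)z(0)+\int_0^t\Phi(t,\tau)u(\tau)\,d\tau ,
\]
and hence the first inequality of \eqref{iss} at time $t$. The second holds
because the bound is a weighted mean of two numbers smaller than $R$. There is
therefore no first time at which $|z|=R$. The solution exists for all $t\ge0$,
and \eqref{iss} holds throughout.
\end{proof}

Theorem~2 of \cite{Qin} takes the same initial states and requires
$\bar u<(1-\varepsilon)\kappa R$ with $\varepsilon\in(0,1)$. It concludes that
\[
  |z(t)|\le\beta(|z(0)|,t)+\frac{\bar u}{(1-\varepsilon)\kappa}
\]
for some class-$\mathcal{KL}$ function $\beta$. Estimate \eqref{iss} implies
this with $\beta(r,t)=re^{-\kappa t}$, and it also permits $\varepsilon=0$.

\section{Networks of Bistable Oscillators}

The network of \cite{Qin} consists of $n\ge2$ identical oscillators with
additive all-to-all coupling of strength $C\in\R$:
\begin{equation}\label{network}
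  \dot z_k=\big(i\omega+f(|z_k|^2)\big)z_k+(Wz)_k,\quad k=1,\dots,n,
\end{equation}
where now $z\in\mathbb{C}^n$ and $W:=\frac Cn(\one\one^\top-I)$. The symmetric
matrix $W$ has eigenvalue $(n-1)C/n$ along $\one$ and $-C/n$ on the orthogonal
complement. Its largest eigenvalue is therefore
\[
  \rho:=\max\Big\{\frac{(n-1)C}{n},\,-\frac Cn\Big\}\ge0 .
\]
That the leading eigenvalue governs linear stability under additive coupling
is known; see, for example, \cite[Sec.~4.2]{KDJ}. For part (i) below, we use
$\rho$ in the squared-norm estimate of \cite{Qin} and integrate directly.

\begin{theorem}[Stability of the Network]\label{thm:net}
For the system \eqref{network} under \eqref{regime}:
\begin{enumerate}
\item[(i)] If $\rho<|\sigma|$, the origin is asymptotically stable, and its
region of attraction contains every $z$ with
\[
  \|z\|^2<\nu:=a-\sqrt{a^2+(\sigma+\rho)/b}.
\]
\item[(ii)] If $\rho\ge|\sigma|$, the origin is unstable, and it does not
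attract any of its neighborhoods.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Case (i):} We have $0<\nu<a$ and $f(\nu)=-\rho$. Choose $\nu'$ with
$\|z(0)\|^2<\nu'<\nu$. Since $f$ is strictly increasing on $[0,a]$, the number
$\delta:=-f(\nu')-\rho$ is positive. While $\|z\|^2\le\nu'$,
\[
  \frac{d}{dt}\|z\|^2=2\sum_{k=1}^n f(|z_k|^2)|z_k|^2+2z^*Wz
  \le-2\delta\|z\|^2 .
\]
Thus $\|z\|^2$ never reaches $\nu'$, and $\|z(t)\|\le e^{-\delta t}\|z(0)\|$
for all $t\ge0$.

\textbf{Case (ii):} Here $C\ne0$. Let $\xi=\one$ if $C>0$, and let
$\xi=(1,-1,0,\dots,0)^\top$ if $C<0$. Then $W\xi=\rho\xi$, and every nonzero
entry of $\xi$ has modulus one. Hence $z=\zeta\xi$ solves \eqref{network}
whenever $\dot\zeta=(i\omega+\rho+f(|\zeta|^2))\zeta$. For
$\eta:=|\zeta|^2\in(0,a]$,
\[
  \dot\eta=2\eta\big(\rho+\sigma+b\eta(2a-\eta)\big)\ge2ab\eta^2 .
\]
So from any $\eta(0)\in(0,a)$, however small, $\eta$ reaches $a$ in finite
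time and never falls below $a$ afterwards.
\end{proof}

The origin is thus stable precisely when
\[
  -n|\sigma|<C<\frac{n}{n-1}\,|\sigma| .
\]
This range does not involve $b$, and for $n>2$ it extends further for negative
coupling than for positive coupling. The ball in (i) is only an inner estimate
of the region of attraction. The Appendix compares Theorem~\ref{thm:net} with
the corresponding statement in \cite{Qin}.

\section{Concluding Remarks}

In the bistable regime, both regions of attraction of the oscillator
\eqref{model} can be read from the harmonic-mean formula \eqref{mean}, along
with stability and a convergence rate. The local estimates for the forced
oscillator and the complete network also follow by direct integration. The
identity \eqref{key} relies on a closed cubic equation for the squared
amplitude. General forcing and coupling destroy that structure, and we have
not determined the exact regions of attraction in those settings.

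\appendix

Theorem~3 in the arXiv version of \cite{Qin} makes two assertions about
\eqref{network}:
\begin{enumerate}
\item[(A)] for $|C|<|\sigma|/b$, the origin attracts the closed ball
$\|z\|^2\le a-\sqrt{a^2+\sigma/b+|C|}$;
\item[(B)] for $|C|>|\sigma|/b$, the origin is unstable.
\end{enumerate}
Under \eqref{regime}, assertion (A) holds whenever $b\ge1$ and $C\ne0$.
Indeed, its hypothesis then gives $\rho<|C|\le b|C|<|\sigma|$, so the closed
ball lies inside the open ball of Theorem~\ref{thm:net}(i).

Neither restriction can simply be dropped. If $C=0$, the closed ball contains
$(\sqrt{a-\gamma_0},0,\dots,0)^\top$, whose orbit is periodic. For $b<1$, take
\[
  n=2,\quad a=2,\quad b=\tfrac14,\quad\sigma=-\tfrac12,\quad C=\tfrac32 .
\]
Then \eqref{regime} holds, $|C|<2=|\sigma|/b$, and the ball in (A) has
positive radius. However, $\rho=\frac34>|\sigma|$, so by
Theorem~\ref{thm:net}(ii) the origin does not attract that ball.

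Assertion (B) fails for
\[
  n=2,\quad a=b=1,\quad\sigma=-\tfrac12,\quad C=\tfrac34 .
\]
Here \eqref{regime} holds and $|C|>|\sigma|/b$, but $\rho=\frac38<|\sigma|$.
The origin is asymptotically stable by Theorem~\ref{thm:net}(i).

\end{document}
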